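# Sparse Linear Bandits with Unknown Sparsity and Compatibility: The Complete Regret Frontier

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For sparse linear contextual bandits with dimension $d$ and horizon $T$, Wang, Wei and Yao obtained regret $\tilde O(s^{3/2}T^{2/3}\log^{7/6}d)$ when the sparsity $s$ and the compatibility constant $\kappa$ are known. They left unknown sparsity open. We propose the Certificate–Maurey Bandit (CM-Bandit), which uses neither $s$ nor $\kappa$ and has one tuning parameter. For $d\ge T^8$ and any number of arms $K$, every policy is matched by one tuning of CM-Bandit, simultaneously for all $s\ge2$ and $\kappa\le1/4$, up to a factor $O(\log^{1/3}K)$. When $s$ and $\kappa$ are known, we also determine the minimax regret in every dimension. For unit-bounded parameters and $\kappa$ below a universal constant, it is

$$\min\Big\{T,\ \sqrt{dT},\ \sqrt{KsT},\ (KT^3)^{1/4},\ (Ks^2T^3/\kappa)^{1/5},\ (s^2T^2/\kappa)^{1/3}\Big\}$$

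up to logarithmic factors. All lower bounds are unconditional. The improvement is statistical: CM-Bandit does not run in polynomial time.

## CCS CONCEPTS

• **Theory of computation** → *Regret bounds.*

## KEYWORDS

Contextual Bandits, Sparsity, Adaptivity, Minimax Regret

## 1 INTRODUCTION

A contextual bandit learner often sees far more features than it has rounds to play. Sparsity alone does not then guarantee small regret, because the arms may reveal little about which features matter. A compatibility condition on randomly chosen arms makes the relevant features learnable. Under this condition, Wang, Wei and Yao [26, Theorem 3.6] combined Lasso with random projection and obtained regret $\tilde O(s^{3/2}T^{2/3}\log^{7/6}d)$.

Their algorithm needs $s$ and $\kappa$ to set its sampling rate and selection threshold. The sharpest earlier bounds are likewise tuned to the sparsity. They also leave a gap between few arms, where the rate is $\sqrt{KsT}$, and very many arms, where it is $(sT)^{2/3}$.

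We address both issues with one algorithm. CM-Bandit spends a regret budget $B$ on random sampling and computes a pilot estimate. It then runs exponential weights over sparse vectors and sparse corrections of the pilot, with a learning rate set by the same budget.

**Main Contributions:** Take $\|\beta^*\|_1\le1$, and put $\ell=\log(dT)$ and $r=\min\{1,s\sqrt{\ell/(\kappa B)}\}$. Theorem 3.4 bounds the regret, for all $s$ and $\kappa$ at once, by

$$O\Big(B+T\min\big\{r,\ Ks\ell/B,\ (Kr^2\ell\log(2K)/B)^{1/3}\big\}\Big).$$

With no knowledge of $s$ or $\kappa$, this gives $O(s\kappa^{-1/2}T^{2/3}\ell^{1/3})$, which already improves the bound of [26]. With that knowledge it gives $O(s^{2/3}\kappa^{-1/3}T^{2/3}\ell^{1/3})$. The positive definiteness assumption of [26] is not needed.

Theorem 4.1 shows that, in high dimension, these bounds describe all attainable trade-offs between sparsity levels and compatibility constants. The match is up to a universal constant when $K$ is bounded or $K\ge T$, and up to $O(\log^{1/3}K)$ otherwise. Theorem 4.3 determines the minimax rate with no restriction relating $d$ to $T$.

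Even with known parameters, the gain over earlier bounds is polynomial. For fixed $\kappa$, $s=T^{1/5}$, $K=T^{2/5}$ and $d\ge T$, our rate is $T^{19/25}$. The best earlier entry of Table 1 is $T^{4/5}$, and the bound of [26] is $T^{29/30}$.

**Table 1: Regret bounds without margin, diversity or minimum-signal assumptions. Logarithmic factors are omitted.**

| Work | Regret | Requirement |
|---|---|---|
| Wang et al. [26] | $s^{3/2}T^{2/3}$ for fixed $\kappa$ | Compatibility; $s,\kappa$ known |
| Hao et al. [15] | $(sT/\kappa)^{2/3}$ | Fixed arms; least eigenvalue $\kappa$; $s$ known |
| Jang et al. [16] | $(s^2T^2/\kappa)^{1/3}$ | Fixed arms; least eigenvalue $\kappa$; $s$ known |
| Flynn et al. [13] | $\sqrt{KsT}$ or $s\sqrt{KT}$ | $s$ known or unknown, respectively |
| Foster and Rakhlin [14] | $K^{1/2}T^{3/4}$ | Bounded norm |
| Auer [3], Chu et al. [11] | $\sqrt{dT}$ | Finitely many arms |
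| **Theorems 3.4, 4.1** | $B+T\min\{r,Ks/B,(Kr^2/B)^{1/3}\}$ | Compatibility; $s,\kappa$ unknown |
| **Corollary 3.5, Theorem 4.3** | The six-term rate in the abstract | Compatibility; $s,\kappa$ known |

**Related Literature:** The closest results are [13, 15, 16]. Hao et al. [15] introduced informative but costly arms to prove a $T^{2/3}$ lower bound, and we reuse this device. A general version of their algorithm appears in [21]. Jang et al. [16] obtained matching bounds for fixed arm sets, using an estimator that needs a known, invertible covariance matrix. Flynn et al. [13] established the rate $\sqrt{KsT}$ without compatibility. The rate $K^{1/4}T^{3/4}$ appears as a lower bound for Euclidean norms in [1]. Faster rates hold under margin or diversity assumptions [2, 5, 24], which we do not make.

Unknown sparsity was studied in [17], with bounds polynomial in $d$. Regret frontiers for other bandit models appear in [19, 22, 27]. From these we take the argument that small regret on a simple instance limits exploration on a harder one. Our branch $KsT/B$ has the same form as the trade-off for general policy classes in [22].

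Our pilot is a variant of the Dantzig selector [8], with optimized test vectors in the spirit of [18]. The second phase combines Maurey's sampling argument [25] with Exp4 [4] and a prior that favors one expert [12]. Hiding a dense shift behind sparse contamination, and matching moments to do so, are ideas from Gaussian sequence models [7, 9].

## 2 PROBLEM STATEMENT AND PRELIMINARIES

Fix integers $d,K,T\ge2$. In round $t$, the learner sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, selects $a_t\in[K]$, and receives

$$y_t=x_{t,a_t}^\top\beta^*+\epsilon_{t,a_t}.\tag{1}$$

The tuples $(x_{t,a},\epsilon_{t,a})_{a\in[K]}$ are i.i.d. over rounds, with an unknown law and arbitrary dependence across arms. Given the contexts of its round, each $\epsilon_{t,a}$ is centered and 1-subgaussian. We write

$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_a x_{t,a}^\top\beta^*-x_{t,a_t}^\top\beta^*\Big].$$

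Let $S$ be the support of $\beta^*$, and let $\Sigma=K^{-1}\sum_a\mathbb E[x_{t,a}x_{t,a}^\top]$. We use the two assumptions of [26].

**A.1:** $\|x_{t,a}\|_\infty\le1$ and $\|\beta^*\|_1\le b$, for a known $b\in(0,1]$.

**A.2:** $|S|\,u^\top\Sigma u\ge\kappa\|u_S\|_1^2$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$.

A general feature bound $x_{\max}$ and noise level $\sigma$ reduce to this normalization on dividing features by $x_{\max}$ and rewards by $\max\{\sigma,bx_{\max}\}$.

For $1\le s\le d$ and $\kappa\in[0,1]$, let $\mathcal I(s,\kappa)$ be the class of instances satisfying A.1, A.2 and $|S|\le s$. Let $\mathrm{Reg}_\pi(s,\kappa)$ be the worst-case regret of a policy $\pi$ on this class. The classes grow as $s$ increases or $\kappa$ decreases. We read $1/0$ as $\infty$.

Put $\ell=\log(dT)\ge\log4$. For $B\in[b,bT]$, define

$$r=\min\Big\{b,\ s\sqrt{\tfrac{b\ell}{\kappa B}}\Big\},\qquad 
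\Psi(B;s,\kappa)=\min\Big\{r,\ \frac{Ks\ell}{B},\ \Big(\frac{Kr^2\ell}{B}\Big)^{1/3}\Big\}.\tag{2}$$

Let $\Psi_+$ be the same minimum with its last entry multiplied by $\log^{1/3}(2K)$. If $K\ge B$, then $\Psi_+=\Psi=r$. Hence $\Psi_+\le\Lambda_K\Psi$, where $\Lambda_K=\log^{1/3}(2K)$ for $K<T$ and $\Lambda_K=1$ for $K\ge T$.

The function $T\Psi(B)$ is a minimum of five nonincreasing powers of $B$. The unique solution of $B=T\Psi(B)$ is therefore

$$\mathcal R=\min\Big\{bT,\ \Big(\frac{bs^2T^2\ell}{\kappa}\Big)^{1/3},\ (KsT\ell)^{1/2},\ (b^2KT^3\ell)^{1/4},\ \Big(\frac{bKs^2T^3\ell^2}{\kappa}\Big)^{1/5}\Big\},\tag{3}$$

which lies in $[b,bT]$. The letters $C$ and $c$ denote positive universal constants that may change between lines.

## 3 CM-BANDIT ALGORITHM

We construct the pilot in §3.1 and the second phase in §3.2. The algorithm and its regret bound are in §3.3, and §3.4 treats known parameters.

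### 3.1 Certificate Estimator

Let $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$ record $n$ rounds of uniformly random play. For each nonzero sign pattern $\tau\in\{0,\pm1\}^d$, put

$$U_\tau=\{u:\tau^\top u=1,\ \|u\|_1\le2\}.$$

The *certificate* $w_\tau$ is the point of least Euclidean norm in the compact convex set $XU_\tau$. The pilot is

$$\hat\beta\in\arg\min\Big\{\|\beta\|_1:\ |w_\tau^\top(y-X\beta)|\le3\|w_\tau\|_2\sqrt{\|\tau\|_0\,\ell}\ \text{ for all }\tau\Big\}.\tag{4}$$

Any least-squares solution is feasible. The program involves none of $s$, $\kappa$ and $\Sigma$.

**Theorem 3.1.** *On every instance in $\mathcal I(s,\kappa)$, with probability at least $1-2/T$,*

$$\|\hat\beta-\beta^*\|_1\le\min\big\{2b,\ 30s\sqrt{\ell/(\kappa n)}\big\}.$$

*Proof.* **Step 1: Feasibility.** The certificates depend only on $X$, and at most $(2d)^k\le e^{k\ell}$ patterns have $k$ nonzero entries. So $\beta^*$ is infeasible with probability at most $\sum_{k\ge1}2e^{k\ell-4.5k\ell}\le1/T$.

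Suppose it is feasible, and put $u=\hat\beta-\beta^*$. Since $\|\hat\beta\|_1\le\|\beta^*\|_1$, we have $\|u\|_1\le2b$ and $\|u_{S^c}\|_1\le\|u_S\|_1$. If $n\kappa<144s^2\ell$, the bound $2b$ proves the claim. Assume otherwise.

**Step 2: Length of the certificates.** Fix $\tau$ supported in $S$. Let $v_\tau$ minimize $v^\top\Sigma v$ on $U_\tau$, with minimum $\phi$. Every $v\in U_\tau$ has $\|v_S\|_1\ge1\ge\|v_{S^c}\|_1$, so A.2 gives $\phi\ge\kappa/s$. By convexity, $v_\tau^\top\Sigma v\ge\phi$ on $U_\tau$.

Let $\hat\Sigma=X^\top X/n$. For a row $x$ of $X$, the variable $x_j\,x^\top v_\tau$ is bounded by 2 and has second moment at most $\phi$. Bernstein's inequality gives

$$\mathbb P\big(\|(\hat\Sigma-\Sigma)v_\tau\|_\infty>\phi/4\big)\le2d\,e^{-3n\phi/128}\le2d\,e^{-3s\ell}.$$

Summed over the at most $3^s$ patterns, this is at most $1/T$. Outside these events, $v_\tau^\top\hat\Sigma v\ge\phi/2$ on $U_\tau$ and $v_\tau^\top\hat\Sigma v_\tau\le3\phi/2$. Cauchy–Schwarz then gives $v^\top\hat\Sigma v\ge\phi/6$ on $U_\tau$. Thus $\|w_\tau\|_2^2\ge n\kappa/(6s)$.

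**Step 3: Error bound.** If $u\ne0$, take $\tau=\mathrm{sign}(u_S)$, so that $u/\|u_S\|_1\in U_\tau$. The minimality of $w_\tau$ and the feasibility of $\hat\beta$ and $\beta^*$ give

$$\|u_S\|_1\|w_\tau\|_2^2\le w_\tau^\top Xu\le6\|w_\tau\|_2\sqrt{s\ell}.$$

Hence $\|u\|_1\le2\|u_S\|_1\le12\sqrt6\,s\sqrt{\ell/(\kappa n)}$. □

The usual $\ell_1$ bound for Lasso scales as $1/\kappa$ [6]. Theorem 3.1 attains $1/\sqrt\kappa$ without knowing $s$ or $\kappa$, and it needs compatibility only at the true support.

### 3.2 Sparse Approximation and Aggregation

We treat a vector $\beta$ as an expert that recommends an arm maximizing $x_{t,a}^\top\beta$. Its expected regret per round is at most $2\,\mathrm{err}(\beta)$, where

$$\mathrm{err}(\beta)=\mathbb E_x\max_a|x_a^\top(\beta-\beta^*)|\le\|\beta-\beta^*\|_1.$$

We use two kinds of families. For $k\in[d]$, let $\mathcal G_k$ contain the vectors with at most $k$ nonzero entries, all in $\frac b{dT}\mathbb Z\cap[-b,b]$. For $i,j\in[T]$, put $\rho_i=2bi/T$ and

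$$\mathcal M_{i,j}=\Big\{\hat\beta+\frac{\rho_i}{j}(v_1+\dots+v_j):\ v_1,\dots,v_j\in\{0,\pm e_1,\dots,\pm e_d\}\Big\}.$$

Then $|\mathcal G_k|\le(d(2dT+1))^k\le e^{3k\ell}$ and $|\mathcal M_{i,j}|\le(2d+1)^j\le e^{2j\ell}$.

**Lemma 3.2.** *Some $\beta\in\mathcal G_s$ has $\mathrm{err}(\beta)\le b/T$. If $\|\hat\beta-\beta^*\|_1\le\rho_i$, then some $\beta\in\mathcal M_{i,j}$ has $\mathrm{err}(\beta)\le\rho_i\sqrt{2\log(2K)/j}$.*

*Proof.* For the first claim, round the entries of $\beta^*$. For the second, follow [25] and draw $v_1,\dots,v_j$ i.i.d. with mean $(\beta^*-\hat\beta)/\rho_i$. For fixed contexts, each $x_a^\top(\beta-\beta^*)$ is centered and subgaussian with variance proxy $\rho_i^2/j$. The expected maximum of their absolute values is at most the stated bound. Average over the contexts and take the best realization. □

To aggregate the experts, start from weights $q(\beta)$ that sum to one. In each round, draw arm $a$ with probability $p_a$ proportional to the current weight of the experts recommending it. After observing $y_t$, multiply the weight of each expert that recommended $a$ by

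$$(1+z_a+z_a^2)e^{3\theta_a},\qquad z_a=\frac{\eta\,y_t\mathbf 1\{a_t=a\}}{p_a+\eta},\qquad\theta_a=\frac{\eta^2}{p_a+\eta}.\tag{5}$$

This version of Exp4 uses implicit exploration [23], a bonus as in Exp3.P [4], and a quadratic factor as in [10]. Together they handle unbounded rewards without a logarithmic loss.

**Theorem 3.3.** *If $0<\eta\le1/7$, the expected regret of this procedure relative to an expert $\beta$, over at most $T$ rounds, is at most $\eta^{-1}\log(1/q(\beta))+31\eta KT$.*

*Proof.* Condition on the past and the current contexts, and put $\mu_a=x_{t,a}^\top\beta^*\in[-1,1]$. Then $\mathbb Ez_a=\eta\mu_a-\mu_a\theta_a$ and $\mathbb Ez_a^2\le2\theta_a$.

Since $(1+z+z^2)(1-z+z^2)\ge1$, we have $\log(1+z+z^2)\ge z-z^2$ for all real $z$. The expected logarithm of the multiplier (5) is therefore at least $\eta\mu_a$.

The expected multiplier is at most $e^{\eta\mu_a+6\theta_a}$. As $\theta_a\le\eta\le1/7$, this is at most $1+\eta\mu_a+6\theta_a+49\eta^2$. Also $\sum_ap_a\theta_a\le K\eta^2$. By Jensen's inequality, the logarithm of the total weight grows in expectation by at most $\eta\sum_ap_a\mu_a+31K\eta^2$.

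Sum both estimates over the rounds, and use that the final weight of $\beta$ is at most the final total weight. □

### 3.3 CM-Bandit Algorithm

> **CM-Bandit Algorithm**
>
> **Require:** $T$, $b$ and a budget $B\in[b,bT]$.
>
> 1. Play uniformly at random for $n=\lceil B/b\rceil$ rounds, and compute $\hat\beta$ from (4).
> 2. If $K>B$, give $\hat\beta$ weight 1. Otherwise give it weight $1-1/T$. Split the rest equally among the $d+T^2$ families $\mathcal G_k$ and $\mathcal M_{i,j}$, and uniformly within each family.
> 3. Run (5) for the remaining rounds with $\eta=B/(7KT)$.

**Theorem 3.4.** *For every $B\in[b,bT]$, CM-Bandit satisfies*

$$\mathrm{Reg}_{\mathrm{CM}(B)}(s,\kappa)\le C\big(B+T\Psi_+(B;s,\kappa)\big)$$

*simultaneously for all $1\le s\le d$ and $0\le\kappa\le1$.*

*Proof.* Random play costs at most $2bn\le4B$, and the failure event of Theorem 3.1 contributes at most $4b$. Condition on pilot data with $\|\hat\beta-\beta^*\|_1\le\min\{2b,30r\}$. By Theorem 3.3, for every expert $\beta$ the remaining regret is at most

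$$5B+\frac{7KT}{B}\log\frac1{q(\beta)}+2T\,\mathrm{err}(\beta).\tag{6}$$

**Step 1: The pilot.** For $\beta=\hat\beta$, the middle term of (6) is zero if $K>B$, and at most $14K/B\le7B$ otherwise. So (6) is $O(B+Tr)$. This settles the case $K>B$, where $\Psi_+=r$. From now on $K\le B$, and each family has total weight at least $e^{-3\ell}$.

**Step 2: Sparse vectors.** The member of $\mathcal G_s$ given by Lemma 3.2 has $\log(1/q)\le6s\ell$. So (6) is $O(B+TKs\ell/B)$.

**Step 3: Corrections of the pilot.** Put $\psi=(Kr^2\ell\log(2K)/B)^{1/3}$. By Step 1 we may assume $\psi<r$. Take $j=\lceil r^2\log(2K)/\psi^2\rceil$, which satisfies $j\le2B\psi/(K\ell)\le T$. Take the least $i$ with $\rho_i\ge\|\hat\beta-\beta^*\|_1$, so that $\rho_i\le30r+2b/T$.

Lemma 3.2 gives an expert with $\log(1/q)\le5j\ell$ and $\mathrm{err}\le\sqrt2\rho_i\psi/r$. For this expert, (6) is $O(B+T\psi)$. □

For example, take $B=\min\{bT,(bT^2\ell)^{1/3}\}$, which involves neither $s$ nor $\kappa$. The regret is then $O(s\kappa^{-1/2}(bT^2\ell)^{1/3})$ for every $K$.

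### 3.4 Known Parameters and Large Samples

**Corollary 3.5.** *With $B=\mathcal R$, CM-Bandit has regret at most $C\Lambda_K\mathcal R$ on $\mathcal I(s,\kappa)$. With $B=\min\{bT,(bs^2T^2\ell/\kappa)^{1/3}\}$, it has regret at most $CB$ for every $K$. Moreover,*

$$\inf_\pi\mathrm{Reg}_\pi(s,\kappa)\le C\min\big\{\Lambda_K\mathcal R,\ \sqrt{dT}\log^2(KT)\big\}.$$

*Proof.* In the first case $T\Psi=B$, and in the second $Tr\le B$. Apply Theorem 3.4. For the last claim, run SupLinUCB (Lemma 5.1) whenever its bound is smaller. □

Take $b=1$, fixed $\kappa>0$, $s\le T^{1/3}$ and large $d$, and ignore logarithms. The rate then has three regimes:

- $\sqrt{KsT}$ for $K\le(T/s)^{1/3}$;
- $(Ks^2T^3)^{1/5}$ for $(T/s)^{1/3}\le K\le s^{4/3}T^{1/3}$;
- $(sT)^{2/3}$ for larger $K$.

## 4 MATCHING LOWER BOUNDS

Both constructions single out one coordinate, indexed by 0, and make each round a *probe round* with probability $1/2$. In a probe round, one arm has the zero feature vector. The other $K-1$ arms share a random *probe vector*, which is informative but has negative mean reward. A uniformly random arm is thus a probe with probability at least $1/4$. Throughout, the transcript of a policy includes its internal randomness.

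### 4.1 The Regret Frontier

**Theorem 4.1.** *Let $d\ge T^8$ and $B\in[b,bT]$. If $\mathrm{Reg}_\pi(1,1/4)\le B$, then for all $2\le s\le d$ and $0\le\kappa\le1/4$,*

$$B+\mathrm{Reg}_\pi(s,\kappa)\ge c\,T\Psi(B;s,\kappa).$$

*Proof.* **Step 1: Parameters.** For $s\ge T$ we have $r=b\le Ks\ell/B$, so $\Psi$ no longer depends on $s$. We may therefore assume $s\le T$. Put $c_0=2^{-11}$ and $\Delta=c_0\Psi$. If $T\Delta<4096B$, the claim holds. Assume $T\Delta\ge4096B$, which forces $T\ge4096$. Define

$$J=\min\{K-1,T\},\quad m=\min\Big\{s-1,\Big\lfloor\frac{r^2}{\Psi^2}\Big\rfloor\Big\},\quad g=\Big\lfloor\frac{s-1}m\Big\rfloor,\quad H=\Big\lfloor\frac{\sqrt d}T\Big\rfloor,\quad\delta=\frac\Delta{g\sqrt m}.$$

Then $s/4\le mg\le s-1$ and $1+JmgH^2\le d$. Also $H\ge T^3$ and $H\ge d^{1/4}$, so $\log H\ge\ell/5$.

By (2), $B\Psi\le K\ell\min\{s,r^2/\Psi^2\}\le2Km\ell$, and trivially $B\Psi\le T$. Together with $m\le r^2/\Psi^2$, these give

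$$B\Psi\le4Jm\ell,\qquad mg\delta=\sqrt m\Delta\le c_0r,\qquad\delta\le4c_0r/s.\tag{7}$$

**Step 2: Instances.** Label $JmgH^2$ of the coordinates other than 0 by

$$(a,i,h,j,h')\in[J]\times[m]\times[H]\times[g]\times[H].$$

In every round, draw independent uniform sign arrays $z_t\in\{\pm1\}^{d-1}$ and $\zeta_t\in\{\pm1\}^{m\times H}$. The probe vector is $(-1,2\sqrt\kappa\,z_t)$.

In a non-probe round, arm $a\le J$ has entry $-2\Delta/b$ at coordinate 0, entry $\zeta_t(i,h)$ at each $(a,i,h,j,h')$, and zeros elsewhere. The remaining arms, of which there is at least one, are zero. Rewards take the values $\pm1$ with the prescribed mean, so the noise is 1-subgaussian. The probes ensure that

$$\Sigma\succeq\mathrm{diag}(1/4,\kappa,\dots,\kappa).$$

The null parameter $\beta^0=(b/4)e_0$ therefore lies in $\mathcal I(1,1/4)$. Let $N_0$ count the probe pulls, and let $N_a$ count the pulls of arm $a$ in non-probe rounds. Under the null, these pulls cost $b/4$ and $\Delta/2$ each. So $\mathbb E_0N_0\le4B/b$, and some $a\le J$ has $\mathbb E_0N_a\le2B/(J\Delta)$. Fix this $a$, and put

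$$n_0=\frac{32B}b,\qquad n_1=\frac{16B}{J\Delta}\le\frac T{256},\qquad A=\{N_0\le n_0,\ N_a\le n_1\}.$$

Markov's inequality gives $\mathbb P_0(A)\ge3/4$.

For the alternative, draw $h_i$ and $h'_{ij}$ independently and uniformly from $[H]$. Add $\delta$ to $\beta^0$ at the $mg$ coordinates $(a,i,h_i,j,h'_{ij})$. By (7) and $\Sigma\succeq\kappa I$, every such instance lies in $\mathcal I(s,\kappa)$. Let $\bar{\mathbb P}$ be the resulting mixture.

**Step 3: Indistinguishability.** Modify $\pi$ to play a zero arm whenever its intended pull would violate $A$. The probability of $A$ under $\pi$ equals the probability that the modification is never used. We apply Lemma 5.2 twice to the modified policy. Its boundedness condition holds because $b/4+2c_0r\le1/2$.

First condition on $(h_i)$. The probe rewards contain $mg$ hidden terms of amplitude $2\sqrt\kappa\delta$, and no other reward depends on $(h'_{ij})$. By (2) and (7),

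$$n_0\cdot4\kappa\delta^2\le2048c_0^2\ell\le\tfrac14\log H.$$

So removing these terms changes the law of the transcript by at most $c_0$ in total variation.

After that, only arm $a$ differs from the null. Its reward contains $m$ hidden terms of amplitude $\Delta/\sqrt m$, and

$$n_1\Delta^2/m\le64c_0\ell\le\tfrac14\log H.$$

Removing them costs at most another $c_0$. Hence $\bar{\mathbb P}(A)\ge1/2$.

**Step 4: Regret.** Under any alternative, arm $a$ has mean $\Delta(\xi_t-1/2)$ in a non-probe round, where $\xi_t=m^{-1/2}\sum_i\zeta_t(i,h_i)$. All other arms have mean at most zero. Since $\xi_t$ is symmetric with $\mathbb E\xi_t^2=1$ and $\mathbb E\xi_t^4\le3$, the Paley–Zygmund inequality gives $\mathbb P(\xi_t\ge3/4)\ge1/32$.

The number $Z$ of non-probe rounds with $\xi_t\ge3/4$ is binomial, with mean at least $T/64\ge64$. By Chebyshev's inequality, $Z\ge T/128$ with probability at least $15/16$. So, with $\bar{\mathbb P}$-probability at least $7/16$, arm $a$ is missed in at least $T/256$ of these rounds. Each miss costs at least $\Delta/4$. Some alternative therefore has regret at least $cT\Delta$. □

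**Corollary 4.2.** *Let $d\ge T^8$. For every policy $\pi$ there is a budget $B$ such that*

$$\mathrm{Reg}_{\mathrm{CM}(B)}(s,\kappa)\le C\Lambda_K\,\mathrm{Reg}_\pi(s,\kappa)\qquad\text{for all }2\le s\le d,\ 0\le\kappa\le1/4.$$

*For these $s$ and $\kappa$, the minimax regret lies between $c\mathcal R$ and $C\Lambda_K\mathcal R$.*

*Proof.* Put $B_\pi=\mathrm{Reg}_\pi(1,1/4)$, which is at most $\mathrm{Reg}_\pi(s,\kappa)$. With arms $\pm e_1$ and parameters $\pm be_1$, the first round alone shows that $B_\pi\ge b$.

If $B_\pi\ge bT$, every policy has regret at most $2B_\pi$, and $B_\pi\ge\mathcal R$. Otherwise take $B=B_\pi$. Theorem 4.1 gives $\mathrm{Reg}_\pi(s,\kappa)\ge c(B+T\Psi(B))$, and Theorem 3.4 gives the first claim. Since $\Psi$ is nonincreasing, $B+T\Psi(B)\ge\mathcal R$. The minimax upper bound is Corollary 3.5. □

Taking $K\ge T$ shows that the arm-independent bound of Corollary 3.5 is sharp up to a constant, including its factor $\log^{1/3}d$. The frontier also gives the cost of unknown sparsity. For $K\ge T$, $b=1$ and $\kappa=1/4$, a policy that is rate-optimal at $s=2$ has worst-case regret $\Omega(\min\{T,sT^{2/3}\ell^{1/3}\})$ at sparsity $s$.

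### 4.2 The Minimax Rate in Every Dimension

The construction above hides the signal among many unused coordinates, which are not available when $d$ is moderate. We instead encode $m$ independent bandit problems in one sparse vector whose $\ell_1$ norm grows only as $\sqrt m$. We then conceal this vector from the probes by a sparse random perturbation.

**Theorem 4.3.** *For all $K,T\ge2$, $2\le s<d$ and $0\le\kappa\le72^{-2}$, every policy satisfies*

$$\mathrm{Reg}_\pi(s,\kappa)\ge c\,\ell^{-5}\min\{\mathcal R,\sqrt{dT}\}.$$

*Proof.* Put $Q=C_*\ell^5$, where the large constant $C_*$ is chosen last, and put $\Delta=\min\{\mathcal R,\sqrt{dT}\}/(QT)$. By (3),

$$\Delta\le\frac bQ,\quad T\Delta^2\le\frac{\min\{d,Ks\ell\}}{Q^2},\quad\kappa T\Delta^3\le\frac{bs^2\ell}{Q^3},\quad T\Delta^4\le\frac{b^2K\ell}{Q^4},\quad\kappa T^2\Delta^5\le\frac{bKs^2\ell^2}{Q^5}.\tag{8}$$

**Step 1: The search problem.** The noise is standard Gaussian, and $\beta^*_0=b/2$. Probes will have mean at most $-b/4$. For integers $m\ge1$ and $2\le J\le K$, draw $\nu$ uniformly from $[J]^m$. A non-probe round has a uniformly random type $i\in[m]$, and arm $j\le J$ then has mean $\Delta\mathbf 1\{j=\nu_i\}$. Any further arms are copies of arm 1.

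Put $n=\lfloor T\Delta/b\rfloor$. Let $\pi'$ follow $\pi$, but replace every probe pull after the $n$th by the zero arm. Let $TW$ be the number of non-probe rounds in which $\pi'$ misses the best arm. If $\pi$ makes more than $n$ probe pulls, it loses at least $T\Delta/4$. Otherwise it agrees with $\pi'$. Hence

$$\mathrm{Regret}(T)\ge T\Delta\,\mathbb EW/4.\tag{9}$$

A *reference model* is one in which the probe rewards are generated without using $\nu$. By Lemma 5.3, $\mathbb EW\ge1/8$ in any reference model with $T\Delta^2\le mJ/2$.

**Step 2: Small sparsity.** Suppose $s<C_1\ell^2$, where the constant $C_1$ is fixed in Step 4. Take $m=1$, $J=\min\{K,d-1\}$, arms $e_j$, and $\beta^*=(b/2)e_0+\Delta e_\nu$. Use the probe vector $(-1,2\sqrt\kappa z_t)$ of Theorem 4.1.

These instances lie in $\mathcal I(s,\kappa)$, and (8) gives $T\Delta^2\le J/2$. Replacing all probe means by $-b/2$ costs at most $2\kappa n\Delta^2\le2C_1^2\ell^5/Q^3$ in Kullback–Leibler divergence. For large $C_*$, Pinsker's inequality gives $\mathbb EW\ge1/16$, and (9) proves the claim. From now on, $s\ge C_1\ell^2$.

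**Step 3: Contexts.** Put $D=\lceil2T\Delta^2\rceil$, $J=\min\{K,\max\{2,D\}\}$ and $m=\lceil D/J\rceil$. Then $T\Delta^2\le mJ/2$ and $m(J+1)\le8+8T\Delta^2$. Moreover, either $m=1$ or $m\le8T\Delta^2/K$. In both cases, (8) gives

$$m(J+1)\le\frac d2,\qquad C_1m\ell^2\le s,\qquad m\Delta^2\ell^{10}\le\frac{8b^2}{C_*},\qquad\kappa Tm\Delta^3\ell^{11}\le\frac{8bs^2}{C_*}.\tag{10}$$

Put $p=\lceil576^2m\ell\rceil$, $H=\lfloor s/(4p)\rfloor$ and $N=pH$. For large $C_1$ we have $s/8\le N\le s/4$ and $H\ge cC_1\ell$.

Take $\phi_{ij}$, $\vartheta_\nu$ and $G$ from Lemma 5.4. Form $\Gamma$ by repeating each row of $G$ in a block of $H$ copies and multiplying by $48\sqrt m/N$. Part (b) of that lemma gives

$$\|\Gamma u\|_1\ge24\sqrt m\|u\|_2-\|u\|_1.\tag{11}$$

We use coordinate 0, then $m(J+1)$ search coordinates, then $N$ masking coordinates. All remaining features and coefficients are zero. Arm $j$ of type $i$ has feature $(0,\phi_{ij},0)$. With $z_t$ uniform on $\{\pm1\}^N$ and $\gamma=72\sqrt\kappa\le1$, the probe vector is

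$$(-1,\ \gamma\Gamma^\top z_t',\ \gamma z_t'),\qquad z_t'=z_t\mathbf 1\{\|\Gamma^\top z_t\|_\infty\le1\}.$$

Each column of $\Gamma$ has squared norm at most $1/(144\ell)$, so $\mathbb P(z_t'\ne z_t)\le2de^{-72\ell}\le1/12$. Since $\mathbb E(z_t^\top v)^4\le3\|v\|_2^4$, Cauchy–Schwarz gives $\mathbb E(z_t'^\top v)^2\ge\|v\|_2^2/2$. Also $\mathbb Ez_t'=0$. For $u$ with search part $u_1$ and masking part $u_2$, it follows that

$$u^\top\Sigma u\ge\tfrac14u_0^2+\tfrac18\gamma^2\|v\|_2^2,\qquad v=\Gamma u_1+u_2.\tag{12}$$

**Step 4: Coefficients.** Put $L=\lceil20\ell\rceil$ and $\lambda=C\sqrt m\Delta\ell^5/N$. For a suitable $C$, every $\nu$ that is good in the sense of Lemma 5.4(c) satisfies

$$\|\Gamma\vartheta_\nu\|_\infty\le\frac{\lambda}{32(L+1)^4}.$$

For such $\nu$, draw $V_1,\dots,V_N$ independently, with $V_k/\lambda$ following the law $F_{(\Gamma\vartheta_\nu)_k/\lambda}$ of Lemma 5.5. Set

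$$\beta^*=(b/2,\ \vartheta_\nu,\ V-\Gamma\vartheta_\nu).$$

Its last two parts have total $\ell_1$ norm at most $C\sqrt m\Delta\ell^5$, which is at most $b/4$ by (10). So A.1 holds, and the probe mean $-b/2+\gamma z_t'^\top V$ is at most $-b/4$.

The masking coefficients are nonzero independently, each with probability $1/32$. Call $V$ *balanced* if each block contains between $H/64$ and $H/16$ nonzero coefficients. By the Chernoff bound, this fails with probability at most $2pe^{-H/256}$. Fix $C_1$ so that this is at most $0.01$. For balanced $V$ we have $N/64\le|S|\le1+2m+N/16\le s$.

**Step 5: Compatibility.** Let $V$ be balanced, and let $S_1$ and $S_2$ be the search and masking parts of $S$. Note that $\|\Gamma u_1\|_1\le\|v\|_1+\|u_2\|_1$. By (11),

$$\|u_{S_1}\|_1\le\sqrt{2m}\|u_1\|_2\le\tfrac1{16}(\|v\|_1+\|u\|_1).$$

Since $\Gamma u_1$ is constant on each block,

$$\|u_{S_2}\|_1\le\|v\|_1+\tfrac1{16}\|\Gamma u_1\|_1\le\|v\|_1+\tfrac1{16}(\|v\|_1+\|u\|_1).$$

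On the cone of A.2 we have $\|u\|_1\le4\|u_S\|_1$. Adding the two displays gives $\|u_S\|_1\le2|u_0|+\frac94\sqrt N\|v\|_2$. By (12),

$$\gamma^2\|u_S\|_1^2\le81N\,u^\top\Sigma u\le72^2|S|\,u^\top\Sigma u.$$

Thus the instance lies in $\mathcal I(s,\kappa)$.

**Step 6: Indistinguishability.** For a unit vector $e$, we have $\mathbb E\exp((z_t^\top e)^2/4)\le\sqrt2$. Apply Markov's inequality and a union bound over a $1/4$-net of size $9^N$ and the at most $(T+1)^n$ sets $I\subseteq[T]$ with $|I|\le n$. With probability at least $0.99$,

$$\sum_{t\in I}z_tz_t^\top\preceq C(N+n\ell)\,\mathrm{Id}\qquad\text{for all such }I.$$

By (10), $\gamma^2\lambda^2(N+n\ell)\le C/C_*$. So, for large $C_*$, the probes chosen by $\pi'$ satisfy $\sum\gamma^2z_t'z_t'^\top\preceq\lambda^{-2}\mathrm{Id}$ on this event.

Condition on such contexts and on a good $\nu$. By Lemmas 5.5 and 5.6, replacing the law of each $V_k/\lambda$ by $F_0$ changes the law of the transcript by at most $N\sqrt{2/(L+1)!}\le0.01$. The result is a reference model. Accounting for this change and the three exceptional events,

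$$\mathbb E\big[W\mathbf 1\{\nu\text{ good},\ V\text{ balanced}\}\big]\ge\tfrac18-0.04\ge\tfrac1{16}.$$

By (9), some instance in $\mathcal I(s,\kappa)$ has regret at least $T\Delta/64$. □

Together with Corollary 3.5, this determines the minimax regret up to logarithmic factors, from the data-poor regime through the data-rich one.

## 5 CONCLUSION AND FUTURE WORKS

**Conclusion.** Under A.1 and A.2, one budget parameter describes the attainable regret across sparsity levels and compatibility constants in high dimension. CM-Bandit attains this frontier up to $O(\log^{1/3}K)$. With known parameters, the minimax regret is $\min\{\mathcal R,\sqrt{dT}\}$ in every dimension, up to logarithmic factors.

**Future works.** Unlike the algorithm of [26], CM-Bandit is not computationally efficient: both (4) and the expert set have exponential size. We do not know how much of the frontier is attainable in polynomial time. The frontier is proved only for $d\ge T^8$, and we have not optimized this exponent. Removing the factor $\log^{1/3}K$ and treating noise much smaller than the mean rewards also remain open.

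## APPENDIX

The first lemma is due to [3, 11]. We include its proof because our normalization differs from theirs.

**Lemma 5.1.** *Under A.1, SupLinUCB has regret at most $C\sqrt{dT}\log^2(KT)$.*

*Proof.* Keep disjoint sets of rounds $\Phi_i$ for $1\le i\le\lceil\log_2T\rceil$. Each has its own ridge estimate, with matrix $M_i=\mathrm{Id}+\sum_{t\in\Phi_i}x_{t,a_t}x_{t,a_t}^\top$, and widths $\alpha\|x\|_{M_i^{-1}}$, where $\alpha=1+\sqrt{2\log(2KT^3)}$.

Each round starts at level 1 with all arms. If a surviving arm has width above $2^{-i}$ at level $i$, play the first such arm and add the round to $\Phi_i$. Otherwise discard the arms whose estimate is more than $2^{1-i}$ below the best, and go to the next level. After the last level, play any survivor.

The set $\Phi_i$ and its played arms depend only on the contexts and on rewards at lower levels. Its noise variables are therefore conditionally independent and subgaussian. Since $\|\beta^*\|_2\le1$, all estimation errors are within their widths with probability at least $1-1/T$.

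On this event, a round in $\Phi_i$ costs at most $8\cdot2^{-i}$, and any other round costs at most $4/T$. The determinant identity for rank-one updates gives

$$|\Phi_i|\,4^{-i}/\alpha^2\le2\log\det M_i\le2d\log(1+T).$$

So $|\Phi_i|2^{-i}\le\alpha\sqrt{2dT\log(1+T)}$. Sum over the levels. □

**Lemma 5.2.** *Let $h_1,\dots,h_p$ be hidden, independent and uniform on $[H]$, with $H\ge T^3$. In each of $T$ rounds, a learner sees a fresh uniform array $z_t\in\{\pm1\}^{p\times H}$, and possibly other randomness independent of $h$. It then receives $y_t\in\{\pm1\}$ with mean*

$$\mu_t+I_t\,\delta\sum_{i=1}^pz_t(i,h_i).$$

*Here $\mu_t$ and $I_t\in\{0,1\}$ are functions of the transcript before $y_t$. Suppose that always $|\mu_t|+p\delta\le1/2$ and $\sum_tI_t\le n$, and that $n\delta^2\le\frac14\log H$. Then the law of the transcript is within $p\delta$, in total variation, of its law when $\delta=0$.*

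*Proof.* Two sign variables with means $\mu+e$ and $\mu$, where $|\mu|\le1/2$, have $\chi^2$-divergence $e^2/(1-\mu^2)\le\frac43e^2$. Let $f_{t,i}$ be the posterior law of $h_i$ before round $t$. Since $z_t$ is fresh, the chain rule bounds the Kullback–Leibler divergence of the mixture from the law with $\delta=0$ by

$$\frac43\delta^2\sum_t\mathbb E\Big(\sum_{i,h}z_t(i,h)f_{t,i}(h)\Big)^2=\frac43\delta^2\sum_{t,i}\mathbb E\|f_{t,i}\|_2^2.$$

By Jensen's inequality, $\mathbb E\|f_{t,i}\|_2^2$ can only increase if the posterior is also conditioned on the full transcript and on all other $h_{i'}$. Fix these $h_{i'}$. Let $\mathbb Q$ be the law with the $i$th term removed, and let $L_h$ be the likelihood ratio of the case $h_i=h$ against $\mathbb Q$.

Each round with $I_t=1$ multiplies the conditional second moment of this ratio by at most $1+\frac43\delta^2$. Thus $\mathbb E_{\mathbb Q}L_h^2\le e^{4n\delta^2/3}\le H^{1/3}$. The expected squared norm of the refined posterior is

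$$\frac1H\,\mathbb E_{\mathbb Q}\frac{\sum_hL_h^2}{\sum_hL_h}\le\frac1H\Big(\sum_h\mathbb E_{\mathbb Q}L_h^2\Big)^{1/2}\le H^{-1/3}\le\frac1T.$$

The divergence is therefore at most $\frac43p\delta^2$. Apply Pinsker's inequality. □

**Lemma 5.3.** *In a reference model of Theorem 4.3 with $T\Delta^2\le mJ/2$, every policy has $\mathbb EW\ge1/8$.*

*Proof.* We follow [4]. Fix a type $i$, the other entries of $\nu$, and any parameters of the probe rewards. Let $\mathbb P_j$ be the law when $\nu_i=j$, and let $\mathbb P_0$ be the law when all arms of type $i$ have mean zero.

If $N_j$ counts the pulls of arm $j$ or its copies in type $i$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\Delta^2\mathbb E_0N_j/2$ and $\sum_j\mathbb E_0N_j=T/(2m)$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{T\Delta^2/(8mJ)}\le1/4$.

Given that a round has type $i$, the chosen arm is a randomized function of the earlier transcript. It is therefore correct with average probability at most $1/J+1/4\le3/4$. Each round is a non-probe round with probability $1/2$, which gives the claim. □

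**Lemma 5.4.** *Let $d'=m(J+1)\le d$ and $p\le d$. There are $\phi_{ij}\in[-1,1]^{d'}$, vectors $\vartheta_\nu$ for $\nu\in[J]^m$, and $G\in\{\pm1\}^{p\times d'}$ such that:*

*(a) $\|\vartheta_\nu\|_0\le2m$ and $\phi_{ij}^\top\vartheta_\nu=\Delta\mathbf 1\{j=\nu_i\}$.*

*(b) $\|Gu\|_1/p\ge\frac12\|u\|_2-12\sqrt{\ell/p}\,\|u\|_1$ for all $u$.*

*(c) At least 99% of the $\nu$ are good, meaning that $\|\vartheta_\nu\|_2\le C\Delta\sqrt\ell$ and $\|G\vartheta_\nu\|_\infty\le C\Delta\ell$.*

*Proof.* For $a\in[m]\times[J]$, draw $\xi_a$ independently and uniformly from $\{\pm1\}^m$. Put $\omega=\sqrt{8m\ell}$ and $A_\nu=\{(i,\nu_i):i\in[m]\}$, and define

$$\phi_a=\Big(\xi_a,\ \big(-\omega^{-1}\xi_a^\top\xi_{a'}\mathbf 1\{a'\ne a\}\big)_{a'}\Big),\qquad\vartheta_\nu=\frac\Delta m\Big(\sum_{a'\in A_\nu}\xi_{a'},\ \omega\mathbf 1_{A_\nu}\Big).$$

In $\phi_a^\top\vartheta_\nu$, all terms with $a'\ne a$ cancel. This proves (a).

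By Hoeffding's inequality, some entry of some $\phi_a$ lies outside $[-1,1]$ with probability at most $d^2e^{-4\ell}\le1/4$. The first part of $\vartheta_\nu$ has expected squared norm $\Delta^2$, and the second has squared norm $8\Delta^2\ell$. By Markov's inequality, we can fix $(\xi_a)$ so that the features are bounded and $\mathbb E_\nu\|\vartheta_\nu\|_2^2\le10\Delta^2\ell$.

Now draw $G$ uniformly. For a row $g$, the fourth-moment bound gives $\mathbb E|g^\top u|\ge\|u\|_2/\sqrt3$. Symmetrization and the contraction principle [20] give

$$\mathbb E\sup_{\|u\|_1\le1}\Big(\mathbb E|g^\top u|-\frac{\|Gu\|_1}p\Big)\le2\sqrt{\frac{2\log(2d)}p}\le3\sqrt{\frac\ell p}.$$

The supremum is nonnegative, so (b) holds with probability at least $3/4$.

Also $\mathbb E_G\|G\vartheta_\nu\|_\infty\le\sqrt{2\ell}\|\vartheta_\nu\|_2$. Hence $\mathbb E_\nu\|G\vartheta_\nu\|_\infty\le9\Delta\ell$ with probability at least $1/2$. Fix $G$ with both properties. Markov's inequality over $\nu$ gives (c). □

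**Lemma 5.5.** *Let $L\ge1$. For each $|v|\le1/(32(L+1)^4)$, there is a law $F_v$ on $[-1,1]$ with $F_v(\{v\})=31/32$ and*

$$\mathrm{TV}\big(F_v*N(0,1),\ F_0*N(0,1)\big)\le\sqrt{2/(L+1)!}.$$

*Proof.* Let $P_j$ be the Legendre polynomials, and put $k(v,x)=\sum_{j=0}^L(2j+1)P_j(v)P_j(x)$. For every polynomial $f$ of degree at most $L$, we have $\frac12\int_{-1}^1k(v,x)f(x)\,dx=f(v)$. With $\delta_v$ the point mass at $v$, define

$$F_v=\tfrac{31}{32}\delta_v+\Big[\tfrac1{32}+\tfrac{31}{32}\big(k(0,x)-k(v,x)\big)\Big]\frac{dx}2.$$

On $[-1,1]$ we have $|P_j|\le1$ and $|P_j'|\le j^2$. So $|k(v,x)-k(0,x)|\le(L+1)^4|v|\le1/32$, and the density is nonnegative. The reproducing identity shows that $F_v$ has mass one and that its first $L$ moments do not depend on $v$.

If $m_j$ are the moments of $F_v$, the density of $F_v*N(0,1)$ relative to $N(0,1)$ is $\sum_jm_j\mathrm{He}_j/j!$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal, with squared norms $j!$. The two densities therefore have squared $L^2$ distance at most $\sum_{j>L}4/j!\le8/(L+1)!$. Total variation is at most half the $L^2$ distance. □

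**Lemma 5.6.** *Suppose a procedure adaptively chooses a bounded number of vectors $x_t$, with $\sum_tx_tx_t^\top\preceq\lambda^{-2}\mathrm{Id}$ always, and observes $y_t=x_t^\top V+N(0,1)$. It may also see other data whose conditional law given the past does not involve $V$. For any two priors on $V$, the total variation distance between the transcripts is at most that between the two laws of $V/\lambda+N(0,\mathrm{Id})$.*

*Proof.* Append observations along the eigenvectors of the remainder, so that $\sum_tx_tx_t^\top=\lambda^{-2}\mathrm{Id}$. This cannot decrease the distance. With $Y=\lambda\sum_tx_ty_t$, the likelihood ratio of $V$ against $0$ is

$$\exp\big(Y^\top V/\lambda-\|V/\lambda\|_2^2/2\big).$$

This has mean one for every $V$, so $Y\sim N(0,\mathrm{Id})$ when $V=0$. The distance for the extended transcripts is half the expected absolute difference between the two prior averages of this ratio. The same expression gives the distance between the two laws of $V/\lambda+N(0,\mathrm{Id})$. □
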